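\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}\xspace}
\newcommand{\CM}{\ensuremath{\mathsf{CM}}\xspace}
\newcommand{\WM}{\ensuremath{\mathsf{WM}}\xspace}
\newcommand{\LA}{\ensuremath{\mathsf{LA}}\xspace}
\newcommand{\ECT}{\ensuremath{\mathsf{ECT}}\xspace}
\newcommand{\GCT}{\ensuremath{\mathsf{GCT}}\xspace}
\newcommand{\E}{\mathbb{E}}

\title{A short proof for the most difficult\\ repeated coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
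\maketitle

\begin{abstract}
\noindent
This paper concerns repeated two-player win-lose coordination games in which
the players see all past choices, every choice lies in some winning pair, and
protocols cannot use the names of choices or players. Kuusisto and
R\"onnholm determined, for each $m$, the greatest optimal expected
coordination time among such games of size $m$, and the unique game attaining
it. We give a short, self-contained proof of their theorem. One identity with
three nonnegative terms solves all choice matching games together, and also
shows when the optimal protocol is unique. The original enumeration of games
of sizes three and five is replaced by an edge count and an argument about
orbits.
\end{abstract}

\section{Introduction}

In a two-player win-lose coordination game (\WLC-game), each player picks one
of finitely many choices, and the resulting pair either wins for both or
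loses for both. In the \emph{repeated} game they try again after each failure,
knowing everything that has been played. They cannot communicate, and they
share no names for the choices or for themselves. The basic example is the
\emph{choice matching game} $\CM_m$, where each player picks one of $m$
identical objects and they win by picking the same one.

Imagine two people trying to go through the same one of $m$ doors. After a
miss, they have two natural plans. They can keep to the two doors just tried
and toss coins, which takes two more rounds on average. Or they can abandon
both doors and start again with the other $m-2$. We shall see that no plan
beats the better of these two.

A protocol for playing is measured by its \emph{expected coordination time}
(\ECT) or, in the worst case, by its \emph{guaranteed coordination time}
(\GCT). The \emph{size} of a game is the larger of the two players' numbers of
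choices.

\paragraph{Our contributions.}
We give a new proof of the main theorem of Kuusisto and R\"onnholm
\cite{KR20}. As in their work, every choice is assumed to lie in a winning
pair, and all protocols are \emph{structural}, that is, independent of names.
The \emph{double star} $D$ is the game in which each player has one hub and two
leaves, and a round is won when exactly one player picks a hub.

\begin{maintheorem}[Kuusisto and R\"onnholm]
Among two-player \WLC-games of size $m$, the greatest optimal \ECT and the
only game attaining it are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Size & $m\notin\{3,5\}$ & $m=5$ & $m=3$\\
\hline
Greatest optimal \ECT & $3-\frac2m$ & $\frac73$ &
$\frac12\bigl(1+\sqrt{4+\sqrt{17}}\,\bigr)$\\
\hline
Hardest game & $\CM_m$ & $\CM_5$ & $D$\\
\hline
\end{tabular}
\end{center}
\end{maintheorem}

Along the way we show that the optimal \ECT $e_m$ of $\CM_m$ satisfies
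\[
 e_m=1+\Bigl(1-\frac1m\Bigr)\min\{2,\,e_{m-2}\}\qquad(m\ge3),
\]
which expresses the choice between the two plans above. We also recover the
results of \cite{KR20} on the uniqueness of optimal protocols in $\CM_m$ and
on its optimal \GCT. No result from the literature is used without proof.

\paragraph{Related work.}
The use of asymmetries as focal points goes back to Schelling
\cite{Schelling}. Crawford and Haller \cite{CH90} studied optimal play in
repeated coordination games without a common language, with choice matching
games among their examples. Structural protocols for \WLC-games come from
Goranko, Kuusisto and R\"onnholm \cite{GKR17}, who treat repeated play in
\cite{GKR20}.

The closest work is of course \cite{KR20}. Its proof handles $\CM_m$ by
separate arguments for $m=2$, $3$, $4$, $5$ and $m\ge6$. These use lemmas that
rebalance a protocol or transfer it between stages, and a limiting argument
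for $m=4$. Sizes three and five are then settled by a case analysis on degrees
that lists eight games of size three and over thirty of size five. The
conference version \cite{KR21} refers to \cite{KR20} for full proofs. There is
also a journal version \cite{KRj}, whose text we have not seen; our
comparisons are with \cite{KR20}. We know of no proof by other authors.

Several ingredients below are taken from \cite{KR20}: the wait-or-move and
loop avoidance protocols, the bound $3-2p$, the split into touched and
untouched edges, and the two equations that determine the value of $D$. Our
identity \eqref{eq:slack} refines formula~(E) and Lemma~B.2 of that paper,
whose Appendix~C also starts wait-or-move from distinguished choices in some
particular games. Letting one player wait while the other moves, when their
roles differ, is a standard idea in rendezvous search; see \cite{AW90} for
that problem.

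\paragraph{Techniques used.}
For lower bounds we write down a candidate value for every stage and check
one round of play. This is the usual verification argument of dynamic
programming \cite{Puterman}. The new step is to do the check for all $m$ at
once, by an identity from which the cases of equality can be read off. For
upper bounds we observe that a game with no symmetry exchanging the players
can be won in fewer than two rounds on average. In every other game the
orbits of the symmetry group divide evenly between the players, and this
removes the need to list games.

\section{Preliminaries}

\begin{definition}
A (two-player) \textbf{\WLC-game} is a finite bipartite graph
$G=(C_1,C_2,W)$ with nonempty sides $C_1,C_2$, edge set $W$ and no isolated
vertices. The vertices in $C_i$ are the \textbf{choices} of player $i$. A
\textbf{profile} consists of one choice from each side, and it \textbf{wins}
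if it is an edge. The \textbf{size} of $G$ is $\max\{|C_1|,|C_2|\}$.
\end{definition}

A \textbf{renaming} is a graph isomorphism between games that either
preserves or exchanges the two sides; we identify games related by one. A
renaming from $G$ to itself is a \textbf{symmetry}, and it is a \textbf{swap}
if it exchanges the sides.

The game $\CM_m$ consists of $m$ disjoint edges. We number them $1,\dots,m$
and give each choice the number of its edge. A profile is then written
$(i,j)$, with player~1 first, and it wins when $i=j$.

\section{Repeated \WLC-games}

A \textbf{stage} of $G$ is a finite sequence of profiles, of which only the
last may win. If it does, the stage is \textbf{final}. The initial stage is
the empty sequence $\emptyset$. Symmetries act on stages profile by profile.

\begin{definition}
A (structural) \textbf{protocol} for $G$ gives, for each non-final stage $S$,
a function $f_S\colon C_1\cup C_2\to[0,1]$ that is a probability distribution
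on each side and satisfies
\begin{equation}\label{eq:structural}
 f_{\gamma S}(\gamma c)=f_S(c)
 \qquad\text{for every symmetry $\gamma$ and every choice $c$.}
\end{equation}
At $S$, the players draw their next choices independently according to $f_S$.
\end{definition}

In \cite{KR20} a protocol is defined on all games simultaneously and is
invariant under all renamings. This makes no difference. Such a protocol
restricts to one in our sense. Conversely, by \eqref{eq:structural} a protocol
for $G$ transfers unambiguously to all renamed copies of $G$, and we may play
uniformly in all other games.

Condition \eqref{eq:structural} holds for any rule that mentions only the
graph, the history, the roles ``self'' and ``other'', and sets of choices
invariant under all symmetries. If $G$ has no swap, the rule may also mention
the numbers of the players.

Let $T$ be the number of the winning round, with $T=\infty$ if there is none.
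The \ECT of a protocol is $\E T$. Its \GCT is the least $k$ with
$\Pr(T\le k)=1$, or $\infty$ if no such $k$ exists. A stage is
\textbf{reached} if it occurs with positive probability. A protocol is
\textbf{optimal} for one of the two measures if it minimizes that measure. It
is \textbf{uniquely optimal} if, in addition, all optimal protocols agree with
it at the stages it reaches.

A \textbf{potential} is a bounded function $\varphi\ge0$ on stages that
vanishes on final stages. Given a protocol, the \textbf{slack} at a non-final
stage $S$ is
\[
 \delta(S)=1+\E\varphi(S')-\varphi(S),
\]
where $S'$ is the random stage that follows $S$. Note that if $\varphi(S)=1$,
then $\delta(S)\ge0$, and a sure win from $S$ gives $\delta(S)=0$.

\begin{lemma}\label{lem:potential}
If a protocol has $\delta\ge0$ at all non-final stages, then its \ECT is at
least $\varphi(\emptyset)$. Equality holds if and only if $\delta=0$ at every
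non-final stage it reaches.
\end{lemma}

\begin{proof}
Let $S_k$ be the stage after $\min\{k,T\}$ rounds. Telescoping gives
\[
 \E\min\{k,T\}+\E\varphi(S_k)
 =\varphi(\emptyset)+\sum_{t<k}\E\bigl[\delta(S_t);\,T>t\bigr].
\]
If $\E T<\infty$, then $\E\varphi(S_k)\le\Pr(T>k)\sup\varphi\to0$, so
$\E T=\varphi(\emptyset)+\sum_{t\ge0}\E[\delta(S_t);T>t]$ and both claims
follow. If $\E T=\infty$, the inequality is strict, and $\delta$ cannot vanish
at all reached stages, since that would give
$\E\min\{k,T\}\le\varphi(\emptyset)$ for all $k$.
\end{proof}

\section{Two protocols for repeated \WLC-games}

\begin{definition}
Under \textbf{wait-or-move} (\WM), the first round is played uniformly. In
each later round, each player tosses a fair coin and either \emph{waits},
repeating their own first choice, or \emph{moves}, picking uniformly a
neighbour of the other player's first choice.
\end{definition}

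(In \cite{KR20} a player always moves to the same neighbour. In $\CM_m$ the
two versions coincide.)

\begin{lemma}\label{lem:WM}
Suppose some protocol for $G$ wins the first round with probability $p$. Then
$G$ has a protocol with \ECT at most $3-2p$. If $G$ has no swap, it has one
with \ECT at most $2-p$.
\end{lemma}

\begin{proof}
Keep the given first round and continue as in \WM. A later round is won
whenever exactly one player waits, which has probability $\frac12$. So the
\ECT is at most $1+2(1-p)$. If there is no swap, we may instead let player~1
wait and player~2 move. This wins the second round, so the \ECT is
$1+(1-p)$.
\end{proof}

In a game of size $m$ we have $|W|\ge m$, as no vertex is isolated. Hence a
uniform first round wins with probability
\begin{equation}\label{eq:uniform}
 p=\frac{|W|}{|C_1||C_2|}\ge\frac1m,
 \qquad\text{with equality only for }\CM_m.
\end{equation}

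We turn to $\CM_m$. An edge is \textbf{touched} once either of its ends has
been played.

\begin{definition}
In $\CM_m$ with $m$ odd, \textbf{loop avoidance} (\LA) picks uniformly among
the untouched edges (or among all edges if none is left, which never happens
when both players follow it).
\end{definition}

Call a non-final stage of $\CM_m$ \textbf{mirrored} if the sets $\{i,j\}$
coming from its profiles $(i,j)$ are pairwise equal or disjoint. The initial
stage is mirrored. In a mirrored stage, each touched edge $i$ has been played
against exactly one edge $i^*\ne i$, and $i^{**}=i$. For untouched $i$ we put
$i^*=i$.

\begin{lemma}\label{lem:round}
Fix a protocol for $\CM_m$ and a mirrored stage $S$ with $n$ untouched edges.
Let $x_i$ be the probability that player~1 picks $i$, and let $q$ be the sum
of the $x_i$ over untouched $i$. Then player~2 picks $i$ with probability
$x_{i^*}$, and $x_i=q/n$ for untouched $i$. The next round has four kinds of
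outcome, where sums run over touched edges.
\begin{enumerate}
\item[(a)] With probability $w=\sum x_ix_{i^*}$, the players win on a touched
edge.
\item[(b)] With probability $s=\sum x_i^2$, they play $(i,i^*)$ for a touched
$i$. The new stage is mirrored, with $n$ untouched edges.
\item[(c)] With probability $q^2$, both pick untouched edges. Given this, they
win with probability $1/n$, and otherwise the new stage is mirrored, with
$n-2$ untouched edges.
\item[(d)] With the remaining probability $r$, the new stage is neither final
nor mirrored.
\end{enumerate}
Moreover, $s-w=\frac12\sum(x_i-x_{i^*})^2\ge0$.
\end{lemma}

\begin{proof}
The swap taking each player's choice $i$ to the other player's choice $i^*$
fixes $S$. So does every permutation of the untouched edges. By
\eqref{eq:structural} the distributions are as stated, and (a)--(c) follow. In
any other outcome, one player picks a touched $i$ and the other picks
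$j\notin\{i,i^*\}$, so $\{i,j\}$ meets $\{i,i^*\}$ without being equal to it.
For the last formula, expand the squares.
\end{proof}

\section{Optimizing guaranteed coordination times}

The worst case follows quickly from Lemma~\ref{lem:round}. This section is not
needed for the main theorem.

\begin{theorem}
For even $m$, every protocol for $\CM_m$ has infinite \GCT. For odd $m$, the
optimal \GCT is $(m+1)/2$, and \LA is uniquely optimal.
\end{theorem}

\begin{proof}
Consider a mirrored stage with $n$ untouched edges. If $q<1$, then $s>0$, so
the round can fail and keep $n$ unchanged. If $q=1$ and $n\ge2$, it can fail
and lower $n$ by two. In both cases the new stage is mirrored. So for even $n$
any number of further rounds can fail, and for odd $n$ at least $(n-1)/2$ can.
Taking $n=m$ gives the lower bounds, and \LA attains the one for odd $m$.

Suppose a protocol first departs from \LA after $t$ rounds, at a stage that
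\LA reaches. There $n=m-2t$ and $q<1$. Hence $t+1+(n-1)/2=(m+1)/2$ rounds can
fail, and the protocol is not optimal.
\end{proof}

\section{Optimizing expected coordination times}

Define numbers $e_n$ and $v_n$ by $e_0=2$, $e_1=1$ and
\[
 v_n=\min\{2,e_n\}\quad(n\ge0),\qquad
 e_n=1+\Bigl(1-\frac1n\Bigr)v_{n-2}\quad(n\ge2).
\]
Thus $e_2=2$, $e_3=\frac53$, $e_4=\frac52$, $e_5=\frac73$, and inductively
$e_n=3-\frac2n$ for $n\ge6$. In particular $e_n=3-\frac2n$ for all positive
$n\notin\{3,5\}$. We have $e_n<2$ for $n\in\{1,3\}$, $e_n=2$ for
$n\in\{0,2\}$, and $e_n>2$ for $n\ge4$.

\begin{theorem}\label{thm:CM}
For every $m\ge1$, the optimal \ECT of $\CM_m$ is $e_m$. For $m\in\{3,5\}$,
\LA is uniquely optimal. For $m=2$ and $m\ge6$, \WM is uniquely optimal. For
$m=4$, \WM is one of continuum many optimal protocols.
\end{theorem}

\begin{proof}
Put $\varphi(\emptyset)=e_m$. Put $\varphi=v_n$ at every other mirrored stage
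with $n$ untouched edges, and $\varphi=1$ at all remaining non-final stages.
Fix any protocol. The slack is $0$ at the initial stage, where play is
uniform, and it is nonnegative wherever $\varphi=1$. At a non-initial mirrored
stage $S$, the four cases of Lemma~\ref{lem:round} give
\[
 1+\E\varphi(S')=w+s(1+v_n)+q^2e_n+2r .
\]
Subtracting $v_n=(w+s+q^2+r)v_n$, we obtain
\begin{equation}\label{eq:slack}
 \boxed{\ \delta(S)=(s-w)+(w+r)(2-v_n)+q^2(e_n-v_n).\ }
\end{equation}
Each of the three terms is nonnegative. By Lemma~\ref{lem:potential} the \ECT
is at least $e_m$, with equality exactly when the slack vanishes at all
reached stages.

It remains to see when this happens. The case $m=1$ is trivial. For $m\ge2$, a
failed first round gives a mirrored stage with $n=m-2$.

\emph{Let $m\in\{3,5\}$.} For $n\in\{1,3\}$ we have $v_n=e_n<2$, so
\eqref{eq:slack} vanishes exactly when $s=w=r=0$, that is, when $q=1$. This is
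\LA, and it leads only to a win or to a mirrored stage with $n=1$.

\emph{Let $m=2$ or $m\ge6$.} For $n=m-2$ we have $v_n=2$, and either $n=0$ or
$e_n>2$. So \eqref{eq:slack} vanishes exactly when $q=0$ and both touched
edges have probability $\frac12$. This is \WM, and it leads only to a win or
to a mirrored stage with the same $n$.

\emph{Let $m=4$.} For $n\in\{0,2\}$ we have $v_n=e_n=2$, so \eqref{eq:slack}
vanishes whenever $x_i=x_{i^*}$ for all $i$. Take any $q\in[0,1]$. In the
second round, give each untouched edge probability $q/2$ and each touched edge
probability $(1-q)/2$. If exactly one player picks an untouched edge, let both
pick that edge in the third round. Otherwise continue as in \WM. The slack
vanishes at all reached stages, and $q=0$ gives \WM itself.
\end{proof}

\section{The hardest two-player \WLC-games}

For $m\notin\{3,5\}$ the main theorem is now immediate, as we record at the
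end of the section. We first treat the two exceptional sizes.

\subsection{Games of size five}

\begin{proposition}\label{prop:five}
Every game $G\ne\CM_5$ of size $5$ has a protocol with \ECT at most
$\frac{11}5$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:WM}, we may assume that $G$ has a swap, and it suffices to
win the first round with probability $p\ge\frac25$. Consider the orbits of the
group of all symmetries on $C_1\cup C_2$. Because there is a swap, each orbit
$X$ has parts $X_i=X\cap C_i$ of equal cardinality, which we call its
\emph{width}. The widths sum to $5$, so there are three cases.

\emph{There is only one orbit.} Then $G$ is regular, of degree at least $2$
since $G\neq\CM_5$. Uniform play gives $p\ge\frac25$.

\emph{Some orbit $X$ has width $1$.} Each player tosses a fair coin, and picks
either their own vertex of $X$ or a uniformly random neighbour of the other
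vertex of $X$. They win if the coins differ, so $p\ge\frac12$.

\emph{There are two orbits $X$ and $Y$, of widths $2$ and $3$.} Vertices in
one orbit have equally many neighbours in any given orbit. So if $X$ contains
an edge, then every vertex of $X$ has a neighbour in $X$, and uniform play on
$X$ gives $p\ge\frac12$. Otherwise the number of edges between $X_1$ and $Y_2$
is positive and divisible by both $2$ and $3$. The same holds for $X_2$ and
$Y_1$. Hence $|W|\ge12$, and uniform play gives $p\ge\frac{12}{25}$.
\end{proof}

\subsection{Games of size three}

Recall that in $D$ each player has a hub and two leaves, and each hub is
joined to the two leaves of the other player.

\begin{proposition}\label{prop:three}
Every game $G\ne D$ of size $3$ has a protocol with \ECT at most
$\frac{17}9$.
\end{proposition}

\begin{proof}
If $G$ has no swap, Lemma~\ref{lem:WM} and \eqref{eq:uniform} give the bound
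$\frac53$. So assume $|C_1|=|C_2|=3$. If $|W|=3$, then $G=\CM_3$, and
$e_3=\frac53$. If $|W|\ge5$, Lemma~\ref{lem:WM} gives the bound
$3-2\cdot\frac59=\frac{17}9$. If $|W|=4$, each side has degrees $2,1,1$. The
two vertices of degree $2$ are adjacent, since otherwise $G=D$, and picking
them wins at once.
\end{proof}

\begin{proposition}\label{prop:D}
The optimal \ECT of $D$ is $\alpha=\frac12\bigl(1+\sqrt{4+\sqrt{17}}\,\bigr)$.
\end{proposition}

\begin{proof}
For $a,b>0$, the minimum of $(1-z)^2a+z^2b$ over $z\in[0,1]$ is
$h(a,b)=ab/(a+b)$. Let $\beta=(3+\sqrt{17})/4$. Then $2\beta^2=3\beta+1$ and
$\alpha^2=\alpha+\beta$, which rearrange to
\begin{equation}\label{eq:fixed}
 \beta=1+h\Bigl(\beta,\frac{\beta+1}2\Bigr),\qquad \alpha=1+h(\alpha,\beta).
\end{equation}

A failed round consists of two hubs or two leaves. Call the first two leaves
played \emph{old} and the other two \emph{new}. Call a round \emph{mixed} if
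it pairs an old leaf with a new one. At non-final stages, put
$\varphi=\alpha$ if no leaf has been played, $\varphi=1$ if a mixed round has
occurred, and $\varphi=\beta$ otherwise. Fix any protocol.

If $\varphi(S)=\alpha$, every swap fixes $S$. So both players pick a leaf with
the same probability $z$, and by \eqref{eq:fixed},
\[
 1+\E\varphi(S')=1+(1-z)^2\alpha+z^2\beta\ \ge\ \alpha .
\]
If $\varphi(S)=\beta$, the swap matching old with old and new with new fixes
$S$. So the players have the same probabilities $x$ for the old leaf and $y$
for the new one. With $z=x+y$, and again by \eqref{eq:fixed},
\begin{align*}
 1+\E\varphi(S')&=1+\bigl((1-z)^2+x^2+y^2\bigr)\beta+2xy\\
 &=1+(1-z)^2\beta+z^2\,\frac{\beta+1}2+(x-y)^2\,\frac{\beta-1}2\ \ge\ \beta .
\end{align*}
Thus the slack is nonnegative everywhere.

Both inequalities become equalities if the players use the minimizing $z$ and
divide it equally between their leaves. After a mixed round they can win
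surely: whoever played the old leaf in the first such round picks the hub, and
the other picks a uniformly random leaf. This protocol has zero slack, so
Lemma~\ref{lem:potential} completes the proof.
\end{proof}

\subsection{All sizes}

\begin{theorem}
Let $m\ge1$. Put $H_m=\CM_m$ for $m\ne3$, and $H_3=D$. The optimal \ECT of
$H_m$ is $3-\frac2m$ for $m\notin\{3,5\}$, it is $\frac73$ for $m=5$, and it
is $\frac12\bigl(1+\sqrt{4+\sqrt{17}}\,\bigr)$ for $m=3$. Every other
two-player \WLC-game of size $m$ has a protocol with strictly smaller \ECT.
\end{theorem}

\begin{proof}
The values are given by Theorem~\ref{thm:CM} and Proposition~\ref{prop:D}. Let
$G\ne H_m$ have size $m$. If $m\notin\{3,5\}$, then \eqref{eq:uniform} and
Lemma~\ref{lem:WM} give an \ECT of at most $3-2p<3-\frac2m$. If $m=5$, use
Proposition~\ref{prop:five} and $\frac{11}5<\frac73$. If $m=3$, use
Proposition~\ref{prop:three} and $\frac{17}9<\alpha$, which holds because
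$(\frac{25}9)^2<8<4+\sqrt{17}$.
\end{proof}

\section{Conclusion}

The recurrence for $e_m$ accounts for all the exceptions among choice matching
games. Discarding the first two edges is better than keeping to them exactly
when the remaining game can be won in fewer than two rounds on average. This
happens for $\CM_1$ and $\CM_3$, which makes the sizes $3$ and $5$ special.
For $\CM_2$ the two plans tie, which is why $\CM_4$ has many optimal
protocols. Our arguments are for two players, and we make no claim about games
with more.

\end{document}
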